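# Choosing the Span

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warmuth and Vishwanathan showed that the columns of the $n\times n$ Hadamard matrix are hard for kernel algorithms: under every embedding, linear combinations of $k$ embedded training instances have average square loss at least $1-k/n$. We ask what happens if the learner stays in the span but may choose training instances after seeing some labels. The number of examples needed then drops exponentially. With a suitable fixed embedding, $\lg n+O(\lg\frac1\delta)$ examples give loss $\delta$ on every target, and $O(\lg n)$ examples give any positive loss at all. The number of instances used in the linear combination is nearly optimal.

Random $\pm1$ matrices, which are about as hard as the Hadamard matrix in the original model, now behave differently. Their optimal loss falls from $1$ to $\frac12$ at $k\approx\lg n$, and then stays at $\frac12$ for all $k=o(n)$.

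## 1 Introduction

A kernel algorithm embeds its instances in a Euclidean space and predicts with a weight vector from the span of the embedded training instances. Warmuth and Vishwanathan (2005) showed that this restriction is costly on a very simple problem. The instances are the rows of a Hadamard matrix and the target is one of its columns. After $k$ examples the square loss, averaged over instances and targets, is at least $1-k/n$ for every embedding. The reason is that the $n$ weight vectors, one per target, lie in a common space of dimension $k$. The exponentiated gradient algorithm (Kivinen and Warmuth, 1997) leaves this space and reaches small constant loss from $O(\lg n)$ examples.

The argument uses two facts: the weight vector lies in the span, and the span is the same for all targets. We keep the first and drop the second. In the **active kernel paradigm** the learner fixes an embedding before seeing any label. It then queries the labels of $k$ instances, each of which may depend on the earlier answers. Finally it outputs a linear combination of these $k$ embedded instances.

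It is not clear that this freedom helps. Identifying the target was never the difficulty, since $\lg n$ fixed labels determine it. The difficulty is to express it. Under the identity embedding the instances are orthogonal, so the loss is at least $1-k/n$ however they are chosen. If the Hadamard matrix itself could serve as the kernel matrix, then one instance would express each target. But half of its eigenvalues are negative. The question is whether the Hadamard matrix is close to a *positive semidefinite matrix times a sparse matrix*.

We show that it is. Let $u=\lg\min\{n,1/\delta\}$. Then $O(u)$ embedded instances per target suffice for loss $\delta$ (Theorem 2), and $\Omega(u/\lg^7u)$ are necessary (Theorem 3). Hence the number of queries needed is $\Theta(\lg n)$, uniformly over $0<\delta\le\frac12$. For $\delta\ge n^{-1/3}$ the learner can simply output the shortest weight vector consistent with its examples (Theorem 5). For random matrices, on the other hand, active learners can remove half of the loss, and asymptotically no more until $k$ is of order $n$ (Theorem 4).

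The kernels in Theorems 2 and 5 are extremely ill-conditioned and our constants are large. These results show what the span restriction does and does not imply, and we do not propose them as practical algorithms. Theorem 1 gives a weaker bound with a simple kernel whose condition number does not depend on $n$.

**Key Open Problem:** Our construction uses the recursive structure of the standard Hadamard matrix. Is there another family of Hadamard matrices on which active learners still have constant loss after $n^{\Omega(1)}$ queries?

**Related Work:** Dimension arguments are now a standard way of proving lower bounds for kernel methods (Allen-Zhu and Li, 2020, Kamath et al., 2020). The hardness of sparse linear problems has also been extended to other losses (Dereziński and Warmuth, 2014) and to rotation invariant networks (Warmuth et al., 2021). In all of these bounds the training instances are independent of the target. The closest work is that of Hsu (2025), who points out that the $1-k/n$ bound covers *non-adaptive* membership queries. Our results show that it fails with a second round of queries. Target-dependent training sets are also studied in machine teaching, for given kernels such as the polynomial and Gaussian ones (Kumar et al., 2021).

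The best upper bounds that we can extract from earlier work come from matrix rigidity. Suppose a Hadamard matrix is a matrix with $s$ nonzeros per column plus a matrix of rank $r$. Taking as kernel the projection that annihilates the low rank part gives average loss $r/n$ with $s$ instances per target. The theorem of Alman and Williams (2017) then gives vanishing loss with $s=n^\epsilon$. However, such decompositions always have $r/n=\Omega(1/s)$ (Kashin and Razborov, 1998), whereas we obtain loss $2^{-\Omega(s)}$. The same connection shows that any family answering the open problem is rigid.

Several of our tools are borrowed. Encoding a circuit in a sparse matrix goes back to Valiant (1979). Our use of separated scales resembles the perturbation gadgets of Kempe et al. (2006), and our reuse of occupied coordinates resembles catalytic computation (Buhrman et al., 2014). The matrix $\Phi$ below is a Walsh wavelet packet basis (Coifman and Wickerhauser, 1992). Section 4 uses ridge leverage scores (El Alaoui and Mahoney, 2015). Section 5 uses covering numbers of algebraic sets, for which Zhang and Kileel (2023) give general bounds.

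## 2 Hadamard Matrices and Sparse Factorizations

A *Hadamard matrix* is a square $\pm1$ matrix with orthogonal rows. For $n$ a power of two, the standard one is
$$H(x,y)=(-1)^{\sum_j x_jy_j},\qquad 0\le x,y<n,$$
where $x_j,y_j$ are binary digits. The matrix $W=W_n=H/\sqrt n$ is symmetric and orthogonal, and $W_{ab}=W_a\otimes W_b$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

Any $M\in\{\pm1\}^{n\times n}$ defines a learning problem in which target $y$ gives instance $x$ the label $M(x,y)$. An embedding $\phi$ enters only through its *kernel matrix* $K(x,x')=\langle\phi(x),\phi(x')\rangle$, which can be any positive semidefinite matrix.

If the learner outputs $\sum_xa_y(x)\phi(x)$ on target $y$, then its vector of predictions is $Ka_y$ and its *loss* is $\frac1n\|Ka_y-Me_y\|^2$. The instances with $a_y(x)\ne0$ are its *support vectors*. Let $A$ be the matrix with columns $a_y$. We call a matrix *$s$-sparse* if each column has at most $s$ nonzeros. The best average loss with $s$ support vectors is
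$$\mathcal L_s(M)=\inf\Big\{\tfrac1{n^2}\|KA-M\|_F^2:\ K\succeq0,\ A\text{ is $s$-sparse}\Big\}.$$

**Lemma 1.** *An active learner with $k$ queries has average loss at least $\mathcal L_k(M)$ and at least $1-2^k\|M\|^2/n^2$. For $M=H$, every pair $K\succeq0$, $A$ with $A$ $s$-sparse is realized by an active learner with at most $\lg n+s$ queries in two rounds.*

*Proof.* The learner's matrix $A$ is $k$-sparse and has at most $2^k$ distinct columns. So $KA$ has rank at most $2^k$, and the second bound follows from the Eckart–Young theorem. For $H$, the label of instance $2^j$ reveals the digit $y_j$. After these $\lg n$ queries the learner queries the support of $a_y$. ■

The lower bounds extend to randomized learners by conditioning on their random choices. Since $\|H\|^2=n$, loss below $\frac12$ on $H$ requires at least $\lg n$ queries.

## 3 Some Embedding Leads to Small Loss

We first show that any constant loss can be reached with a constant number of support vectors. The instances are split into groups, and one instance from each group supplies the predictions for the whole next group.

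**Theorem 1.** *Let $2\le m\le n$ be powers of two. There are a kernel matrix with condition number at most $5(16m)^m$ and an $m$-sparse $A$ with loss at most $4/m$ on every column of $H$.*

*Proof.* Write $W=W_m\otimes N$ with $N=W_{n/m}$, and number the blocks $i=0,\dots,m-1$. Let $G$ be block tridiagonal, with $3I$ on the diagonal and $N$ on both sides of it. Its spectrum lies in $[1,5]$. Put $\lambda=4\sqrt m$ and define $K$ blockwise by $K_{ij}=\lambda^{i+j}G_{ij}$. This matrix is positive definite with the stated condition number.

A column of $W$ has blocks $c_iNe_z$ for some $z$, where $c_i=\pm1/\sqrt m$. Put $c_m=c_{m+1}=0$ and let $a$ have blocks $\lambda^{-2i-1}c_{i+1}e_z$. Then
$$(Ka)_i=\mathbf 1_{i\ge1}\,c_iNe_z+3\lambda^{-1}c_{i+1}e_z+\lambda^{-2}c_{i+2}Ne_z .$$
The distance from $Ka$ to the column is at most $m^{-1/2}+3/\lambda+1/\lambda^2\le2/\sqrt m$. Take $a_y=\sqrt n\,a$. ■

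Our main result improves this tradeoff exponentially.

**Theorem 2.** *There is an absolute constant $c$ such that the following hold for every power of two $n\ge2$.*

*(a) For every $\epsilon>0$ there are $K\succeq0$ and a $(c\lg n)$-sparse $A$ such that all entries of $KA-H$ are at most $\epsilon$ in absolute value.*

*(b) For every $0<\delta\le\frac12$ there are $K\succeq0$ and a $(c\lg\frac1\delta)$-sparse $A$ with loss at most $\delta$ on every column of $H$.*

Note that the sparsity in (a) does not depend on $\epsilon$.

For $\epsilon\le\frac12$, call $S$ an *$\epsilon$-proxy* for $W_b$ if
$$S=LDR,\qquad D\text{ symmetric positive definite},\qquad\|L-I\|\le\epsilon,\qquad\|R-W_b\|\le\epsilon .$$
A kernel can undo the factor $D$, however ill-conditioned it is: for $K=L^{-\top}D^{-1}L^{-1}$ we have $KS=L^{-\top}R\approx W_b$. So our goal is a sparse proxy. Positive multiples of proxies are proxies. For $\epsilon\le\frac14$ the inverse of an $\epsilon$-proxy is a $2\epsilon$-proxy, because
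$$S^{-1}=(R^{-1}W_b)(W_bD^{-1}W_b)(W_bL^{-1}).$$

We first reduce $W$ to blocks of slowly growing size. Fix $q=512$ and a power of two $h$ with $q\le h\le n$. The indices below $h$ form the *head*, which we cut into $q$ blocks of size $h/q$. For each power of two $b$ with $h\le qb<n$, the indices $qb,\dots,2qb-1$ form *band $b$*, which we cut into $q$ blocks of size $b$.

The rows of $W$ in a block of size $b$ form the matrix $w^\top\otimes W_b=W_b\,(w^\top\otimes I_b)$, where $w^\top$ is a row of $W_{n/b}$. Stacking the matrices $w^\top\otimes I_b$ gives an orthogonal matrix $\Phi$ with
$$W=\operatorname{diag}(W_{b_1},W_{b_2},\dots)\,\Phi,\tag{1}$$
where $b_1,b_2,\dots$ are the block sizes. Each column of $\Phi$ has one nonzero per block, so $\Phi$ is $q(1+\lg\frac nh)$-sparse. Each row has at most $qn/h$ nonzeros.

It remains to imitate the dense diagonal blocks in (1). We compute the first block of each band by a circuit that is hidden in the preceding coordinates as a small perturbation. The other blocks of the band are then obtained by repeated inversion. A *circuit* is a directed acyclic graph with real edge weights in which each node, other than the inputs, holds the weighted sum of its predecessors. It computes the linear map from its input nodes to its output nodes.

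**Lemma 2.** *Suppose that for each band $b$ we are given an invertible $b\times b$ matrix $S_b$ computed by a circuit with at most $qb/8$ edges. For every $\epsilon>0$ there is an $n\times n$ matrix*
$$C=L_0\operatorname{diag}(I_h,X_1,X_2,\dots)\,R_0,\qquad\|L_0-I\|\le\epsilon,\quad\|R_0-I\|\le\epsilon,$$
*with at most 8 nonzeros in each row and column. There is one $X_i$ for each block of each band, and in band $b$ it is a positive multiple of $S_b$ or of $S_b^{-1}$. Moreover $L_0$ has the form $I_{h/2}\oplus L_0'$.*

*Proof.* We start from $C=I_h$ and append one block at a time. If $C$ and $X=PC^{-1}Q$ are invertible and $\eta>0$, then
$$\begin{pmatrix}C&\eta Q\\-\eta P&0\end{pmatrix}=\begin{pmatrix}I&0\\-\eta PC^{-1}&I\end{pmatrix}\begin{pmatrix}C&0\\0&\eta^2X\end{pmatrix}\begin{pmatrix}I&\eta C^{-1}Q\\0&I\end{pmatrix}.$$
We call the passage from $C$ to this matrix *bordering with $P$ and $Q$*. The outer factors tend to $I$ as $\eta\to0$. The last diagonal block of the inverse of the bordered matrix is $(\eta^2X)^{-1}$.

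Suppose $C$ has order $qb$, so that band $b$ comes next. Call the last $qb/4$ indices the *workspace*. In the circuit for $S_b$, replace each node that has $i$ incoming and $o$ outgoing edges by a path of $i+o$ nodes with unit weights. Attach the incoming edges to the first $i$ nodes and the outgoing edges to the last $o$, one per node. The new circuit computes $S_b$, has at most $qb/4$ nodes, and has in-degrees and out-degrees at most two.

Place these nodes on the workspace in topological order, and let $F_{ij}$ be the weight of the edge from $j$ to $i$. Then $F$ is strictly lower triangular and
$$S_b=P(I-F)^{-1}Q,$$
where $Q$ selects the inputs and $P$ the outputs. Replace $F,P,Q$ by $\Delta F\Delta^{-1},P\Delta^{-1},\Delta Q$ with $\Delta=\operatorname{diag}(\zeta^i)$. This preserves the identity and the positions of the nonzeros, and it makes $F$ arbitrarily small as $\zeta\to0$.

Now border $C(I-F)$ with $P$ and $CQ$. Since $P\,(C(I-F))^{-1}CQ=S_b$, the new $X_i$ is $\eta^2S_b$. Then border $q-1$ more times, each time with $Q$ selecting the most recent block and $P=Q^\top$. Each new $X_i$ is a positive multiple of the inverse of the previous one. This completes the band.

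There are finitely many steps, and each multiplies $L_0$ and $R_0$ by factors as close to $I$ as we like. No step involves the first $h/2$ indices.

It remains to count nonzeros. When a band is completed, the rows and columns in its blocks $2,\dots,q$ have at most two nonzeros each, all in adjacent blocks. In its first block the rows have at most two nonzeros. The columns there have at most three, since each is a scaled copy of an old workspace column with one more entry.

The next workspace consists of the last $q/2$ blocks of this band. Among the existing rows and columns, building the next band changes only the workspace columns and the rows that meet them. Multiplication by $I-F$ at most triples the number of nonzeros in each of these. Bordering then adds at most one nonzero to a column and two to a row. This gives at most 8, and no later step changes them. The same bounds hold for the first workspace, which lies in the head. ■

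Suppose each $S_b$ is an $\epsilon$-proxy for $W_b$, with $\epsilon$ small. Then each $X_i$ is a $2\epsilon$-proxy. Substituting these factorizations and using (1) gives
$$C\Phi=LDR.\tag{2}$$
Here $D=I_h\oplus D'$ is positive definite and $L=I_{h/2}\oplus L'$ is within $O(\epsilon)$ of $I$. The factor $R$ is within $O(\epsilon)$ of the matrix that has the rows of $\Phi$ in the head and the rows of $W$ elsewhere. If $h=q$, then the head blocks have size one and that matrix is $W$.

Lemma 2 asks for circuits of linear size, while the fast Hadamard transform has $2b\lg b$ edges. But we only need circuits for proxies, and the construction itself supplies them.

**Lemma 3.** *For every power of two $n$ and every $0<\epsilon\le\frac12$, some $\epsilon$-proxy for $W_n$ is computed by a circuit with at most $64n=qn/8$ edges.*

*Proof.* We use induction on $n$. For $n\le q$ the fast transform computes $W_n$ with at most $18n$ edges. For $n>q$ take $h=q$ and apply Lemma 2 to sufficiently accurate proxies from the induction hypothesis. By (2), $C\Phi$ is an $\epsilon$-proxy.

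Multiplication by $C$ takes at most $8n$ edges. To multiply a vector by $\Phi$, fold it repeatedly by adding its two halves and dividing by $\sqrt2$. All folds together take at most $2n$ edges. Apply $W_{2q}\otimes I_b$ to the fold of length $2qb$. The last $q$ blocks of the result are the outputs in band $b$, and for $b=1$ the first $q$ blocks are the outputs in the head. These transforms take $2\lg(2q)=20$ edges per coordinate, and their lengths sum to at most $2n$. The total is at most $50n$. ■

*Proof of Theorem 2.* For $n\le q$ take $K=I$ and $A=H$. Otherwise Lemma 3 supplies the circuits for Lemma 2, for any $h$ and any accuracy. Let $A=\sqrt n\,C\Phi$, which is $8q(1+\lg\frac nh)$-sparse.

For (a), take $h=q$ and $K=L^{-\top}D^{-1}L^{-1}$. Then $KA=\sqrt n\,L^{-\top}R$ is as close to $H$ as we like.

For (b), let $m$ be the power of two with $2/\delta\le m<4/\delta$. If $n/m<q$, then $\lg n=O(\lg\frac1\delta)$ and (a) applies. Otherwise take $h=n/m$, $\Theta=0_h\oplus I$ and
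$$K=L^{-\top}\Theta D^{-1}L^{-1}\succeq0.\tag{3}$$
Then $KA=\sqrt n\,L^{-\top}\Theta R$ is as close to $\Theta H$ as we like. The predictions $\Theta H$ have loss $1/m\le\delta/2$ on every target. ■

## 4 No Embedding Does Much Better

The number of support vectors in Theorem 2 is optimal up to a power of its own logarithm. The lower bound holds for all Hadamard matrices.

**Theorem 3.** *Let $M$ be any $n\times n$ Hadamard matrix, $s\ge2$ and $\delta>0$. If $\mathcal L_s(M)\le\delta$, then $\lg\min\{n,1/\delta\}=O(s\lg^7s)$.*

The proof shows that something like the bands of Section 3 is unavoidable. When the rows of $A$ are sorted by norm, every range of rows from $t$ to $ts^7$, with $t$ not too small, contains nearly $n$ nonzeros.

We use a theorem of Guruswami and Sinop (2012): every matrix has a set of at most $2r$ columns such that projecting onto their span incurs at most twice the squared Frobenius error of the best rank $r$ approximation.

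*Proof.* In this proof $W=M/\sqrt n$. Adding a small multiple of $I$ makes $A$ invertible at the cost of one more nonzero per column. Increasing $s$ by a bounded factor, we may assume that $s$ is a power of two above a large constant. After rescaling $A$,
$$KA=W+E,\qquad\|E\|_F^2\le t_0:=\max\{s,\lceil2\delta n\rceil\}.$$
Order the instances by decreasing row norm of $A$. Let $\sigma_1\ge\dots\ge\sigma_n>0$ be the singular values of $A$, and let $T(r)=\sum_{i>r}\sigma_i^2$.

The span of $2r$ columns with at most $\theta$ nonzeros each is supported on at most $2r\theta$ rows. So the quoted theorem gives the following.

(∗) From any $\theta$-sparse submatrix of $A$ we can delete at most $2r\theta$ rows so that the rest has squared Frobenius norm at most $2T(r)$.

In particular, the rows of $A$ after the first $2rs$ have total squared norm at most $2T(r)$.

*Step 1: the singular values decay.* We claim that
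$$T(R)\le128\,s\,\frac rR\,T(r)\qquad\text{for }R\ge r\ge t_0.\tag{4}$$
Put $t=2rs$. We may assume $4t\le R<n$, since otherwise (4) is trivial. Let $B$ be $A$ with its first $t$ rows set to zero, and let $\Pi$ project onto the common kernel of those rows. Then $A\Pi=B\Pi$.

The matrix $\Pi A^\top KA\Pi=\Pi B^\top(W+E)\Pi$ is positive semidefinite, so its nuclear norm equals its trace. Hence
$$\|\Pi A^\top W\Pi\|_*\le\langle B,W\rangle-\langle B,W(I-\Pi)\rangle+2\|B\|_F\|E\|_F\le(\sqrt s+3\sqrt t)\|B\|_F\le8\sqrt{rsT(r)}.$$
For the first term we used that $B$ has at most $ns$ nonzeros and that the entries of $W$ are $\pm n^{-1/2}$.

The matrix on the left differs from $A^\top W$ by a matrix of rank at most $2t$. Its nuclear norm is therefore at least $\Sigma:=\sum_{i>2t}\sigma_i$. Since $\sigma_{R+1}\le2\Sigma/R$, we get $T(R)\le2\Sigma^2/R$, which proves (4).

*Step 2: $W$ nearly matches the left and right singular spaces.* For $\tau>0$ let
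$$P=AA^\top(AA^\top+\tau I)^{-1},\qquad Q=A^\top(AA^\top+\tau I)^{-1}A .$$
Both have eigenvalues $f_i=\sigma_i^2/(\sigma_i^2+\tau)$. With $\rho=\sum_if_i$, we claim that
$$\|P^{1/2}W-WQ^{1/2}\|_F^2=O(\sqrt{\rho t_0}+t_0).\tag{5}$$
Let $w_{ij}$ be the entries of $W$ in the left and right singular bases of $A$. The left side of (5) is $\sum_{i,j}(\sqrt{f_i}-\sqrt{f_j})^2w_{ij}^2$.

In these bases $KA$ is a symmetric matrix times $\operatorname{diag}(\sigma_j)$. So for $i<j$,
$$w_{ij}=\alpha_{ij}w_{ji}+e_{ij},\qquad\alpha_{ij}=\sigma_j/\sigma_i\le1,\qquad\sum_{i<j}e_{ij}^2\le2t_0 .$$
Since $W$ is orthogonal, $\sum_{i<j}(f_i-f_j)(w_{ij}^2-w_{ji}^2)=0$. Since $\alpha_{ij}^2\le f_j/f_i$, we also have $(\sqrt{f_i}-\sqrt{f_j})^2\le(f_i-f_j)(1-\alpha_{ij}^2)$. Therefore
$$\sum_{i<j}(\sqrt{f_i}-\sqrt{f_j})^2w_{ji}^2\le\sum_{i<j}(f_i-f_j)(w_{ij}^2-\alpha_{ij}^2w_{ji}^2)\le\sum_{i<j}f_i\,(2|w_{ji}e_{ij}|+e_{ij}^2).$$
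By Cauchy–Schwarz this is at most $2\sqrt{2\rho t_0}+2t_0$. The terms above the diagonal are handled by $w_{ij}^2\le2w_{ji}^2+2e_{ij}^2$. This proves (5).

*Step 3: each window contains many nonzeros.* Fix $t\ge t_0$ with $ts^7\le n$. Call rows $t+1,\dots,ts^7$ the *window*, and suppose they contain $\gamma n$ nonzeros of $A$. We show that $\gamma=\Omega(\lg^{-6}s)$.

Put $\ell=1+\lg s$ and $\Lambda=(16\ell)^4\le s$. Let $j$ be minimal with $\Lambda^j\ge(128s)^2$, so that $\Lambda^j\le s^4$. By (4), $T(\Lambda^jts)\le\Lambda^{-j/2}T(ts)$. Hence there are $r\ge ts$ and $R=\Lambda r\le ts^5$ with $T(R)\le T(r)/\sqrt\Lambda$.

Take $\tau=T(r)/r$. Then $\rho\le r+T(r)/\tau=2r$. Also $\rho\ge r/2$: if $\sigma_r^2\ge\tau$ then $f_1,\dots,f_r\ge\frac12$, and otherwise $f_i\ge\sigma_i^2/(2\tau)$ for all $i>r$. Since $t_0\le r/s$, the norm in (5) is $O(\sqrt r\,s^{-1/4})$.

For $\theta\in\{s,\frac s2,\dots,1,\frac12\}$, let $J_\theta$ be the set of columns with more than $\theta$ nonzeros in the window, and let
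$$\xi_\theta=\Big(\sum_{y\in J_\theta}Q_{yy}\Big)^{1/2}.$$
Then $\xi_s=0$ and $|J_\theta|\le\gamma n/\theta$.

Let $B$ now be $A$ without the columns $J_\theta$. Apply (∗) with parameter $R$ to the window rows of $B$, and note that $2Rs\le ts^7$. We obtain a set $U$ of at most $t+2R\lfloor\theta\rfloor$ rows outside which $B$ has squared norm at most $4T(R)$.

Define $P_B$ from $B$ as $P$ was defined from $A$. From $BB^\top\preceq AA^\top$ we get $P_B\preceq P$ and
$$\operatorname{tr}P_B=\sum_{y\notin J_\theta}a_y^\top(BB^\top+\tau I)^{-1}a_y\ge\sum_{y\notin J_\theta}Q_{yy}=\rho-\xi_\theta^2 .$$
Together with $P_B\preceq BB^\top/\tau$, this gives
$$\sum_{x\notin U}P_{xx}\le\operatorname{tr}(P-P_B)+\frac{4T(R)}\tau\le\xi_\theta^2+\frac{4r}{\sqrt\Lambda}.\tag{6}$$

Let $\theta\ge1$. The submatrix of $W$ on $U\times J_{\theta/2}$ has squared norm $|U||J_{\theta/2}|/n\le6\Lambda\gamma r$. The number $\xi_{\theta/2}$ is the Frobenius norm of the columns $J_{\theta/2}$ of $WQ^{1/2}$. Replace $WQ^{1/2}$ by $P^{1/2}W$ using (5), split the rows of $W$ into $U$ and its complement, and use (6). This yields
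$$\xi_{\theta/2}\le\xi_\theta+\sqrt r\,\big(\sqrt{6\Lambda\gamma}+2\Lambda^{-1/4}+O(s^{-1/4})\big).$$
Summing these $\ell$ inequalities gives $\xi_{1/2}\le\sqrt r\,(\ell\sqrt{6\Lambda\gamma}+\frac14)$.

On the other hand, for $\theta=\frac12$ we have $|U|\le t\le r/s$. So (6) and $\rho\ge r/2$ give $\xi_{1/2}\ge\sqrt r/2$. Hence $\gamma\ge1/(96\Lambda\ell^2)=\Omega(\lg^{-6}s)$.

*Step 4: counting.* There are $\lfloor\lg(n/t_0)/(7\lg s)\rfloor$ disjoint windows, and $A$ has at most $sn$ nonzeros. Thus $\lg(n/t_0)=O(s\lg^7s)$. Since $n/t_0\ge\min\{n/s,1/(4\delta)\}$, the theorem follows. ■

## 5 Random Matrices Are Half Hard

When the span is fixed, the optimal loss is governed by the singular values, and random matrices behave much like Hadamard matrices. In the active paradigm they do not. A kernel matrix is symmetric, so it has about $n^2/2$ free entries with which to fit $n^2$ labels. For random labels this count gives the right answer.

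**Theorem 4.** *Every $M\in\{\pm1\}^{n\times n}$ has $\mathcal L_1(M)<\frac12$. If $M$ is uniformly random and $1\le s\le n$, then*
$$\mathbb E\max\big\{0,\tfrac12-\mathcal L_s(M)\big\}=O\Big(\sqrt{\tfrac sn\ln\tfrac{en}s}\Big).$$

The lower bound does not use positivity, so it also holds for indefinite symmetric kernels. We need two classical facts.

- *Two-homogeneous Bézout theorem* (Morgan and Sommese, 1987). Consider $m+r$ polynomial equations in $(a,v)\in\mathbb C^r\times\mathbb C^m$. Suppose $m$ of them are affine in $a$ and in $v$ separately, and $r$ of them are affine in $v$ and free of $a$. Then there are at most $\binom mr$ isolated solutions.
- *Lelong's volume bounds* (see Chirka, 1989). Let $Y$ be an irreducible complex affine variety of dimension $r$ and degree $\Delta$. In a ball of radius $\eta$ centered on $Y$, the $2r$-dimensional volume of $Y$ lies between $1$ and $\Delta$ times $\pi^r\eta^{2r}/r!$. By comparing volumes, an $\eta$-separated subset of $Y$ in the unit ball has at most $\Delta(1+4/\eta)^{2r}$ points.

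*Proof.* For the upper bound, let $G$ be the lower triangular part of $M$, including the diagonal. Take $K=G\operatorname{diag}(\lambda^y)G^\top$ and $a_y=M(y,y)\lambda^{-y}e_y$. As $\lambda\to\infty$ we have $KA\to G$, whose average loss is $\frac12-\frac1{2n}$.

For the lower bound we may assume $s<n$. By perturbing $A$, it suffices to treat invertible $(s+1)$-sparse matrices. Put $d=n^2$, $d'=n(n+1)/2$ and $p=n(s+1)$, and regard $M$ as a vector $v\in\{\pm1\}^d$. Let $P_A$ be the orthogonal projection onto the $d'$-dimensional space $\{KA:K=K^\top\}$. Then
$$\mathcal L_s(M)\ge1-\frac{d'}d-\frac Zd,\qquad Z=\sup_A|v^\top P_Av-\operatorname{tr}P_A| .$$
So it suffices to show that $\mathbb EZ=O(\sqrt{dp\ln(ed/p)})$.

We first bound the covering numbers of the set $\mathcal T_z$ of all vectors $P_Az$, for a fixed unit vector $z$. Fix $s+1$ allowed positions in each column of $A$, which can be done in at most $(ed/p)^p$ ways, and let $a\in\mathbb R^p$ list the entries there. The map $K\mapsto KA$ on symmetric matrices has a $d\times d'$ matrix $B(a)$ that is linear in $a$. We have $P_Az=z-u$, where
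$$u+B(a)\kappa=z,\qquad B(a)^\top u=0.\tag{7}$$
These equations determine $(u,\kappa)$ for all complex $a$ with $\det B(a)^\top B(a)\ne0$. Let $Y$ be the Zariski closure of the image of the resulting rational map $a\mapsto z-u$. It is irreducible, of some dimension $r\le p$.

Restrict $a$ to an $r$-dimensional affine subspace on which the differential of this map still has rank $r$ at some point. The image remains dense in $Y$, and the generic fiber is finite and nonempty. Adding $r$ generic affine equations in $u$ to (7) therefore gives a system with at least $\deg Y$ isolated solutions. By Bézout's theorem,
$$\deg Y\le\binom{d+d'}r\le(2ed/p)^p .$$
So $\mathcal T_z$ has an $\eta$-net of size at most $(2ed/p)^{2p}(1+4/\eta)^{2p}$.

We finish with decoupling and Dudley's inequality (Vershynin, 2018, Sections 6.1 and 8.1). Let $J$ be a uniformly random set of coordinates, and let $v_J$ be $v$ with the other coordinates set to zero. Then
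$$v^\top P_Av-\operatorname{tr}P_A=4\,\mathbb E_J\langle v_J,P_Av_{J^c}\rangle .$$
Condition on $J$ and on $v_{J^c}$, which has norm at most $\sqrt d$, and let $z$ be its direction. The process $w\mapsto\langle v_J,w\rangle$ is subgaussian for the Euclidean metric. By Dudley's inequality and the nets above, its expected absolute supremum over $\mathcal T_z$ is $O(\sqrt{p\ln(ed/p)})$. The bound on $\mathbb EZ$ follows. ■

**Corollary 1.** *For a uniformly random $M$, the optimal average loss of an active learner with $k=k(n)$ queries tends in probability to $1$ if $k-\lg n\to-\infty$. It tends to $\frac12$ if $k-\lg n\to\infty$ and $k=o(n)$.*

*Proof.* The lower bounds follow from Lemma 1, Theorem 4 and the fact that $\|M\|=O(\sqrt n)$ with high probability. The zero hypothesis has loss one.

To reach $\frac12$, query the first $k-1$ instances. If their labels single out one target $y$, query instance $y$ and use the coefficient from Theorem 4. Otherwise predict zero. The expected fraction of targets that are not singled out is at most $n2^{1-k}$. ■

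## 6 The Shortest Consistent Weight Vector

So far the learner has used coefficients prepared in advance for each target. We now show that it is enough to control the queries. The final hypothesis can be produced by the standard rotation invariant rule, which outputs the shortest weight vector consistent with all examples seen.

**Theorem 5.** *Let $n$ be a sufficiently large power of two and $n^{-1/3}\le\delta\le\frac12$. There are an embedding and a strategy with $\lg n+O(\lg\frac1\delta)$ queries such that, for every column of $H$, the shortest weight vector consistent with the queried examples has loss at most $\delta$.*

The idea is to query one extra instance, whose contribution corrects the prepared hypothesis on the other training instances.

*Proof.* Let $m$ be the power of two with $10/\delta\le m<20/\delta$. Take $h=n/m$, with $K$ as in (3) and $A=\sqrt n\,C\Phi$. Call the first $h/2$ instances *spare*. Since $L=I_{h/2}\oplus L'$, the spare rows and columns of $K$ vanish, so we may set the spare rows of $A$ to zero.

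Add a small multiple of the identity to the non-spare part of $K$, making that part positive definite. For any small $\epsilon>0$ we can arrange that the entries of $E=H-KA$ are bounded in absolute value by $3/2$ in the head and by $\epsilon$ elsewhere.

The learner first queries the set $V=\{2^j:2^j<h/2\}$ of spare instances and learns $z=y\bmod(h/2)$. It then queries $2^j+z$ for $h/2\le2^j<n$. These labels are $(-1)^{y_j}H(z,z)$, so it now knows $y$. Let $S_y$ consist of this second group of queries together with the support of $a_y$. This set has $O(\lg m)$ elements, none of them spare.

Each row of $A$ has at most $8qm$ nonzeros, and each value of $z$ is shared by $2m$ targets. So every instance lies in $O(m)$ of the sets $S_y$. We can therefore color the targets greedily with $O(m\lg m)$ colors so that targets of the same color have disjoint sets.

As $m=O(n^{1/3})$, there are enough spare instances outside $V$ to give each color its own instance $p$. Define a vector $g_p$ by
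$$g_p(p)=1,\qquad g_p(x)=H(p,y)E(x,y)\quad\text{for $x\in S_y$ and $y$ of that color},$$
with all other entries zero. The kernel matrix is
$$K'=K+\sum_{x\in V}e_xe_x^\top+\tau\sum_pg_pg_p^\top ,$$
where $\tau>0$ is small. On target $y$ the learner completes its training set to $V\cup S_y\cup\{p\}$, where $p$ belongs to the color of $y$.

Write a coefficient vector on this set as $\alpha+\beta+(u/\tau)e_p$, with $\alpha$ supported on $S_y$ and $\beta$ on $V$. Its predictions are
$$K\alpha+\beta+ug_p+\tau\sum_{p'}g_{p'}g_{p'}^\top\alpha .$$
Consistency is a square linear system in $(\alpha,\beta,u)$. At $\tau=0$ it has a unique solution. The equations on $V$ and at $p$ force $\beta$ and $u$ to be the labels there. The equations on $S_y$ then read $(K\alpha)(x)=(Ka_y)(x)$, so $\alpha=a_y$.

Hence the system is solvable for small $\tau$, and the predictions tend to $Ka_y+\beta+H(p,y)g_p$. A consistent weight vector in the span of the training instances is the shortest consistent one. The limiting errors are at most $3$ in the head and at most $2\epsilon$ elsewhere. So the limiting loss is at most $9/m+4\epsilon^2$, which is less than $\delta$ for small $\epsilon$. ■

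## 7 Conclusion

The hardness of the Hadamard problem for kernel algorithms requires both that the weight vector stays in the span and that the span is independent of the target. A learner that may choose its span needs only $\Theta(\lg n)$ examples. The best number of support vectors is $\lg\min\{n,1/\delta\}$, up to a power of the logarithm of this quantity that we have not been able to remove.

For random problems the span remains a real restriction, and it costs half of the loss. It would be interesting to know how much of Theorem 2 survives when the condition number of the kernel must be polynomial in $n$.

## References

Z. Allen-Zhu and Y. Li. Backward feature correction: How deep learning performs deep learning. arXiv:2001.04413, 2020.

J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In *Proc. STOC*, 2017.

H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman. Computing with a full memory: Catalytic space. In *Proc. STOC*, 2014.

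E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

R. R. Coifman and M. V. Wickerhauser. Entropy-based algorithms for best basis selection. *IEEE Transactions on Information Theory*, 38(2), 1992.

M. Dereziński and M. K. Warmuth. The limits of squared Euclidean distance regularization. In *Advances in Neural Information Processing Systems 27*, 2014.

A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. In *Advances in Neural Information Processing Systems 28*, 2015.

V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. In *Proc. SODA*, 2012.

D. Hsu. Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346, 2025.

P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *Proc. COLT*, 2020.

B. S. Kashin and A. A. Razborov. Improved lower bounds on the rigidity of Hadamard matrices. *Mathematical Notes*, 63(4), 1998.

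J. Kempe, A. Kitaev, and O. Regev. The complexity of the local Hamiltonian problem. *SIAM Journal on Computing*, 35(5), 2006.

J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132(1), 1997.

A. Kumar, H. Zhang, A. Singla, and Y. Chen. The teaching dimension of kernel perceptron. In *Proc. AISTATS*, 2021.

A. Morgan and A. Sommese. A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. *Applied Mathematics and Computation*, 24(2), 1987.

L. G. Valiant. Completeness classes in algebra. In *Proc. STOC*, 1979.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

M. K. Warmuth, W. Kotłowski, and E. Amid. A case where a spindly two-layer linear network decisively outperforms any neural network with a fully connected input layer. In *Proc. ALT*, 2021.

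M. K. Warmuth and S. V. N. Vishwanathan. Leaving the span. In *Proc. COLT*, LNAI 3559, pages 366–381, 2005.

Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: Improved bounds and applications. arXiv:2311.05116, 2023.
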